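# SETH-Tight Accuracy Exponents for Chamfer Distance Under Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

For sets of $m$ and $n$ points in fixed dimension $d$, Halevi, Zhang and Zhang approximate the Chamfer distance under translation within a factor $1+\varepsilon$ in time $\mathcal O(mn^2\varepsilon^{-(d+1)})$. We determine how far the exponent of $1/\varepsilon$ can be lowered. For the Euclidean norm and every fixed $d\ge2$, the Strong Exponential Time Hypothesis (SETH) excludes time $m\cdot\mathrm{poly}(n)\cdot\varepsilon^{-\beta}$ for all $\beta<(d-1)/2$. We match this exponent with a randomized algorithm running in time $\tilde{\mathcal O}(mn^2\varepsilon^{-(d-1)/2})$. For the other $\ell_p$ norms we obtain bounds that match as $d\to\infty$. Under SETH, the optimal exponent is $(1-o(1))\,d/\min\{p,2\}$ for rational $p\ge1$ and $(1-o(1))\,d$ for $p=\infty$, even when an extra factor $(mn)^{o(d)}$ is allowed.

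## 1 Introduction

Let $A,B\subset\mathbb R^d$ with $|A|=m$ and $|B|=n$, and let $\|\cdot\|$ be an $\ell_p$ norm. The Chamfer distance and its translation-invariant version are
$$\operatorname{CD}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|,\qquad \operatorname{CDuT}(A,B)=\min_{t\in\mathbb R^d}\operatorname{CD}(A+t,B).$$

Halevi, Zhang and Zhang [1] introduced $\operatorname{CDuT}$. Their Algorithm 3 searches fine nets around sampled translations $b-a$ and finds a $(1+\varepsilon)$-approximation in time $\mathcal O(mn^2\varepsilon^{-(d+1)})$. They interpret an $(n/\varepsilon)^{o(d)}$ lower bound as evidence that the dependence on $\varepsilon$ cannot be improved much. That bound leaves the constant in front of $d$ undetermined, and its reductions concern only $\ell_1$ and $\ell_\infty$.

We show that the constant depends on the norm. For $\ell_1$ and $\ell_\infty$ the net search is asymptotically optimal. In the Euclidean case the exponent can be more than halved, and we find its exact value in each dimension.

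### 1.1 Our Results

Throughout, $d\ge 2$ is fixed. Put $q=\min\{p,2\}$ for $1\le p<\infty$, and $q=1$ for $p=\infty$.

**(a)** Under SETH, Euclidean $\operatorname{CDuT}$ has no $(1+\varepsilon)$-approximation in time $\mathcal O(m^\alpha n^C\varepsilon^{-\beta})$ when $\alpha+2\beta<d$, whatever the constant $C$ (Theorem 4.2).

**(b)** Euclidean $\operatorname{CDuT}$ has a randomized $(1+\varepsilon)$-approximation in time $\tilde{\mathcal O}(mn^2\varepsilon^{-(d-1)/2})$ (Theorem 3.3). By (a), this exponent is optimal under SETH among algorithms that are linear in $m$ and polynomial in $n$. In the plane it is $1/2$, compared with $3$ in [1].

**(c)** For every $p$, time $\tilde{\mathcal O}(mn^2\varepsilon^{-d/q})$ suffices (Theorem 3.3). Under SETH, for rational $p$ and for $p=\infty$, the constant $1/q$ is optimal as $d\to\infty$ (Theorem 4.8).

**(d)** The bound in (a) holds for the decision problem with threshold $R$, even if the points of $B$ are $\Gamma R/m$ apart for any constant $\Gamma$. Algorithm 4 of [1] assumes separation of order $R$ and depends only polylogarithmically on $1/\varepsilon$. Under SETH, it cannot keep its running time at separation $\Gamma R/m$.

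The idea behind (a) is as follows. A point of $A$ lying between two points of $B$ puts a crease in the objective. By varying the density of about $m$ parallel creases, we add a cosine of frequency about $m$ and amplitude about $m^{-2}$. A few such cosines encode a formula with about $d\log_2m$ variables. The main difficulty is that the distances also create a smooth background, far larger than the cosines. We cancel it to any prescribed order, using only unweighted points and no extra dimension.

## 2 Related Work

The lower bounds in [1] are adapted from those of Bringmann, Staals, Węgrzycki and van Wordragen [2] for Earth Mover's Distance under translation. For the Euclidean norm, [2] has only the quadratic bound inherited from the line, and leaves open whether time $n^{o(d)}$ can be excluded. Corollary 4.7 excludes it under SETH for the asymmetric variant. Bringmann and Nusser [3] and Angrick, Buchin, Gokaj and Künnemann [4] prove lower bounds in terms of $m$ and $n$ for Hausdorff distance under translation. The latter also study sets of very different sizes. Ben-Avraham et al. [5] give algorithms for squared nearest-neighbor distances under translation.

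We borrow several ideas. Sampling candidate translations comes from [1], and placing gadgets far apart from [1, 2]. Nets of $\varepsilon^{-(d-1)/2}$ directions are classical in convex approximation [6, 7]. Plaisted [8] encoded satisfiability in sparse polynomials, and splitting variables into blocks is standard [9]. Representing a function by creases whose density is its second derivative is familiar from approximation by ridge functions [10].

## 3 Algorithms and Analyses

### 3.1 Notation

Let $t^*$ be an optimal translation and $\mathrm{OPT}=\operatorname{CDuT}(A,B)$. A $(1+\varepsilon)$-approximation, for $0<\varepsilon<1$, returns a value in $[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ with probability at least $2/3$. Hidden constants may depend on $d$, $p$ and the fixed parameters of a reduction. The notation $\tilde{\mathcal O}$ also hides powers of $\log(mn/\varepsilon)$. Our algorithms run on the real RAM, with unit-cost $p$-th powers and roots.

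### 3.2 Preliminaries for the Approximation Algorithm

We use the uniform smoothness of $\ell_p$ (see [11]): for $x\neq0$,
$$\|x+y\|+\|x-y\|-2\|x\|\le C_p\|y\|^q/\|x\|^{q-1}.\tag{1}$$
The left side is also at most $2\|y\|$, by the triangle inequality.

Let $D\ge2$ be a power of two. For each $j\in\{2,4,\dots,D\}$, draw $3j$ points of $A$ independently and uniformly. For each drawn $a$ and each $b\in B$, call $b-a$ an *anchor of level $j$*.

**Lemma 3.1 (Good anchor).** With probability at least $0.95$, there is an anchor $z$, of some level $j$, such that $\|z-t^*\|\le2\,\mathrm{OPT}/m$ and
$$\|t-t^*\|\le \tfrac jD\|z-t^*\|\implies \operatorname{CD}(A+t,B)\le\big(1+\mathcal O(D^{-q}\log D)\big)\mathrm{OPT}.$$

*Proof.* Let $b_a$ be a nearest neighbor of $a+t^*$, and put $z_a=b_a-a$ and $r_a=\|z_a-t^*\|$. The function $G(t)=\sum_a\|t-z_a\|$ is at least $\operatorname{CD}(A+t,B)$, and $G(t^*)=\mathrm{OPT}$. In particular $G(t^*-y)\ge G(t^*)$ for all $y$. Hence
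$$\operatorname{CD}(A+t^*+y,B)-\mathrm{OPT}\le G(t^*+y)+G(t^*-y)-2G(t^*)\le\sum_a\min\Big\{2\|y\|,\frac{C_p\|y\|^q}{r_a^{q-1}}\Big\}.\tag{2}$$

Let $r^{(i)}$ be the $\lceil m/i\rceil$-th smallest of the $r_a$, for $i\in\{2,4,\dots,D\}$, and put $r^{(1)}=\infty$. Choose $j\geq 2$ to minimize $\kappa=j\,r^{(j)}$. Since $r^{(2)}\le2\,\mathrm{OPT}/m$, we have $\kappa\le4\,\mathrm{OPT}/m$. With probability at least $1-e^{-3}$, level $j$ draws an $a$ with $r_a\le r^{(j)}$. Take $z=z_a$. It remains to bound (2) for $\|y\|\le\kappa/D$, and we may assume $\kappa>0$.

For $i\in\{1,2,4,\dots,D/2\}$, at most $m/i$ points satisfy $r^{(2i)}\le r_a<r^{(i)}$. Each has $r_a\ge\kappa/(2i)$, so together they contribute at most
$$\frac mi\,C_p\Big(\frac\kappa D\Big)^q\Big(\frac{2i}\kappa\Big)^{q-1}\le2C_p\,m\kappa D^{-q}.$$
Fewer than $m/D$ points have $r_a<r^{(D)}$, and these contribute at most $2m\kappa D^{-2}$. Summing over the classes proves the lemma. ∎

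In the Euclidean case, a whole segment can be searched at almost the cost of one evaluation.

**Lemma 3.2 (Segment search).** Let $p=2$ and $U=\operatorname{CD}(A+z,B)>0$. On any segment of length $2U/m$ starting at $z$, one can minimize $\operatorname{CD}(A+t,B)$ up to additive error $\varepsilon U/6$ in time $\tilde{\mathcal O}(mn)$.

The proof is in Appendix A.

### 3.3 Algorithm: Searching Rays from Sampled Anchors

**Theorem 3.3.** For fixed $d\ge2$ and $p\in[1,\infty]$, a $(1+\varepsilon)$-approximation of $\operatorname{CDuT}$ can be computed with probability at least $0.95$ in time $\tilde{\mathcal O}(mn^2\varepsilon^{-d/q})$. For $p=2$, time $\tilde{\mathcal O}(mn^2\varepsilon^{-(d-1)/2})$ suffices.

*Proof.* Choose $D=\tilde{\mathcal O}(\varepsilon^{-1/q})$ so that the factor in Lemma 3.1 is at most $1+\varepsilon/2$. For each anchor $z$, of level $j$, compute $U=\operatorname{CD}(A+z,B)$, and stop if $U=0$. Then generate the candidates described below. Evaluate each candidate exactly in time $\mathcal O(mn)$, and return the least value.

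For the good anchor, put $r=\|z-t^*\|$. The objective is $m$-Lipschitz, so $\mathrm{OPT}\le U\le3\,\mathrm{OPT}$ and $r\le2U/m$.

*Euclidean norm.* Take a $(j/D)$-net of the unit sphere, of size $\mathcal O((D/j)^{d-1})$. For each $v$ in the net, apply Lemma 3.2 to the segment $z+[0,2U/m]\,v$. For the good anchor, some $z+rv$ is within $jr/D$ of $t^*$. The total error is therefore at most $\varepsilon\,\mathrm{OPT}/2+\varepsilon U/6\le\varepsilon\,\mathrm{OPT}$. Since $d\ge2$, the number of segments is $\sum_j\mathcal O(jn(D/j)^{d-1})=\tilde{\mathcal O}(nD^{d-1})$.

*General $p$.* Take $z$ itself as a candidate. For each radius $r'=2^{1-i}U/m\ge\varepsilon U/(3m)$, with $i=0,1,\dots$, also take a $(jr'/2D)$-net of the ball of radius $r'$ around $z$. If $r\le\varepsilon U/(3m)$, the good anchor is itself a $(1+\varepsilon)$-approximation. Otherwise some $r'$ lies in $[r,2r]$, and Lemma 3.1 applies to a net point. There are $\tilde{\mathcal O}(nD^d)$ candidates. ∎

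## 4 Fine-Grained Complexity

**Hypothesis 4.1 (SETH [12], randomized form).** For every $\delta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $N$ variables in time $\mathcal O(2^{(1-\delta)N})$.

The hypothesis is taken in the machine model of the algorithm being excluded. Our hard instances have rational coordinates with $\mathcal O(\log(mn/\varepsilon))$ bits.

**Theorem 4.2 (Euclidean lower bound).** Assume SETH. Fix $p=2$, $d\ge2$, $\Gamma\ge1$, and $\alpha,\beta,C\ge0$ with $\alpha+2\beta<d$. No algorithm, given $A,B,R,\varepsilon$, distinguishes $\operatorname{CDuT}(A,B)\le R$ from $\operatorname{CDuT}(A,B)>(1+\varepsilon)R$ in time $\mathcal O(m^\alpha n^C\varepsilon^{-\beta})$. This holds even if $n\le(\log m)^{\mathcal O(1)}$ and distinct points of $B$ are at least $\Gamma R/m$ apart.

A *term* is a function $t\mapsto\operatorname{dist}(t-z,Z)$, where $z$ is a point and the *shape* $Z$ is a finite nonempty set. A *point term* $\|t-z\|$ has shape $\{0\}$. The following version of the gadget combination lemma of [1, 2] lets terms share a shape.

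**Lemma 4.3 (Gadget combination).** Let $F$ be a sum of $m$ terms whose distinct shapes have $n$ points in total. One can construct a multiset $A$ of size $m$ and a set $B$ of size $n$ with $\operatorname{CDuT}(A,B)=\min F$. The set $B$ consists of widely spaced translates of the shapes.

*Proof.* Suppose all shifts and shapes lie within distance $\Delta\ge1$ of the origin, and let $u=10m\Delta\,e_1$. Put $iu+Z_i$ into $B$ for the $i$-th shape $Z_i$. Put $iu-z$ into $A$ for each term with shift $z$ and shape $Z_i$.

Clearly $\operatorname{CD}(A+t,B)\le F(t)$, and $F(0)\le2m\Delta$. So every point of $A+t^*$ is within $2m\Delta$ of $B$. Applied to the first and last clusters, this gives $|t_1^*|\le4m\Delta$. Each point of $A+t^*$ is then at least $4m\Delta$ from all clusters of $B$ except its own. Hence $\operatorname{CD}(A+t^*,B)=F(t^*)$. ∎

Moving every point by at most $\xi$ changes $\operatorname{CDuT}$ by at most $2m\xi$. We can therefore round coordinates and separate repeated points of $A$, with error far below the gaps in our reductions.

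### 4.1 From Formulas to Sums of Cosines

In Sections 4.1–4.3 the norm is Euclidean.

**Lemma 4.4.** Fix $k$, $d$ and $\eta>0$. Given a $k$-CNF formula on $N$ variables, put $L=2^{(1+\eta)N/d}$. In polynomial time one can compute
$$\Pi(x)=a_0+\sum_{j=1}^Ta_j\cos\big(2\pi\langle\xi_j,x\rangle\big),\qquad\xi_j\in\mathbb Z^d\setminus\{0\},$$
with $T+\sum_j|a_j|\le N^{\mathcal O(1)}$ and $\|\xi_j\|\le L\,N^{\mathcal O(1)}$, such that:

1. if the formula is satisfiable, then $\Pi(x)\le1/4$ for some $x\in[0,1]^d$;
2. otherwise $\Pi(x)\ge1$ for all $x\in\mathbb R^d$.

*Proof.* Choose an integer $b\ge2/\eta$, and set $Q=2^{b+2}$ and $l=\lceil N/(bd)\rceil$. Split the variables into groups of $b$ bits, indexed by $i\in[d]$ and $0\le j<l$. Group $(i,j)$ is read from $c_{ij}=\cos(2\pi Q^jx_i)$ as follows.

For $0\le y<2^b$, let $I_y$ be the image of $[2y/Q,(2y+1)/Q]$ under $\theta\mapsto\cos2\pi\theta$. These compact intervals are disjoint. Decode $c\in[-1,1]$ as the index of a nearest interval. Conversely, an assignment $(y_{ij})$ is encoded by $x_i=\sum_j2y_{ij}Q^{-j-1}$, which gives $c_{ij}\in I_{y_{ij}}$.

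A clause $\mathcal C$ involves $k'\le k$ groups. Consider two compact subsets of $[-1,1]^{k'}$. The first is the closure of the set of points that decode to falsifying values. The second is the union of the boxes $I_{y_1}\times\dots\times I_{y_{k'}}$ of satisfying values. They are disjoint, so the Weierstrass theorem gives a rational polynomial $P_{\mathcal C}$ with $P_{\mathcal C}\ge1$ on the first and $|P_{\mathcal C}|\le1/2$ on the second. A finite list of polynomials, depending only on $b$ and $k$, serves for all clauses.

There are $N^{\mathcal O(1)}$ distinct clauses. Choose $e=\mathcal O(\log N)$ so that $4^e$ is at least four times their number, and let $\Pi=\sum_{\mathcal C}P_{\mathcal C}^{2e}$. Properties 1 and 2 follow.

Expand products using $2\cos u\cos v=\cos(u+v)+\cos(u-v)$. Each clause yields $\mathcal O(e)^k$ frequencies, of norm $\mathcal O(eQ^l)=\mathcal O(eL)$. Its coefficients have total absolute value $2^{\mathcal O(e)}$. ∎

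### 4.2 Crease Gadgets

For a unit vector $v$ write $s=\langle v,t\rangle$ and $y=\|t\|^2-s^2$, and let $\psi(x,y)=\sqrt{(1-x)^2+y}$. The *crease* at position $\sigma$ is the term
$$c_{v,\sigma}(t)=\operatorname{dist}(t-\sigma v,\{v,-v\})=\psi(|s-\sigma|,y).$$
All creases in direction $v$ share one two-point shape. For a function $w$ of compact support, put
$$C_v[w](t)=\int c_{v,\sigma}(t)\,w(\sigma)\,d\sigma.$$

For $\sigma\ne0$, *freezing* a crease means replacing it by the point term $\|t-(\sigma-\operatorname{sgn}\sigma)v\|$. Freezing never decreases the value, and does not change it when $\|t\|\le|\sigma|$.

**Lemma 4.5 (Cosines from creases).** Fix $0<\lambda\le1/16$, and let $\|t\|\le\lambda$.

1. Let $g(\sigma)=\cos(\omega\sigma)(1-\sigma^2/\lambda^2)^2$ on $[-\lambda,\lambda]$, and $g=0$ elsewhere. Then $g''$ is even, has integral zero, and is $\mathcal O(1+\omega^2)$. Uniformly in $\omega$,
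$$C_v[g''](t)=-2\cos(\omega s)+\mathcal O(\|t\|^2).$$
2. Let $w:[-2\lambda,2\lambda]\to[1/4,2]$ have integral $4\lambda$, and let $4\lambda M$ be an integer. Cut the domain into intervals of $w$-mass $1/M$, and let the *nodes* $\sigma_r$ be their $w$-centroids. Uniformly in $w$,
$$\frac1M\sum_rc_{v,\sigma_r}(t)=C_v[w](t)+\mathcal O(M^{-2}).$$

*Proof.* Consider $\varphi(\sigma)=c_{v,\sigma}(t)$ on $[-2\lambda,2\lambda]$. Its derivative jumps by $-2/\sqrt{1+y}$ at $\sigma=s$. Elsewhere $\varphi''=y/\psi^3=\mathcal O(\|t\|^2)$.

For (1), both $g$ and $g'$ vanish at $\pm\lambda$, which gives $\int g''=0$. Two integrations by parts give $C_v[g'']=-2g(s)/\sqrt{1+y}+\mathcal O(\|t\|^2)$. Finally, $g(s)=\cos(\omega s)+\mathcal O(\|t\|^2)$.

For (2), each interval has length at most $4/M$, and the centroid rule is exact for affine functions. The error on an interval is thus at most $4M^{-2}$ times the oscillation of $\varphi'$ there. These oscillations sum to $\mathcal O(1)$. ∎

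Densities must be positive, so the creases carry a background of constant size. To cancel it we also use, for rational $\rho\in(0,1/2]$, the function
$$P(t)=\frac{\rho}{d-1}\sum_{i=1}^d\big(\|t-\rho e_i\|+\|t+\rho e_i\|\big)=P(0)+\|t\|^2+\mathcal O(\|t\|^4).\tag{3}$$

**Lemma 4.6 (Flat gadget).** Fix $\rho$ and an even $K\ge4$. There exist an integer $J$, a rational $\lambda\in(0,\rho^2/(2d)]$, unit vectors $v_1=e_1,v_2,\dots,v_{Jd}$, and even piecewise polynomial functions $w_i:[-2\lambda,2\lambda]\to[1/2,3/2]$ of integral $4\lambda$, such that
$$\Phi=JP+\sum_{i=1}^{Jd}C_{v_i}[w_i]$$
satisfies $\Phi(t)=\Phi(0)+\mathcal O(\|t\|^K)$ near $0$. These data can be computed to $b$ bits in time $b^{\mathcal O(1)}$.

*Proof.* Let the $v_i$ consist of $J$ orthonormal bases with algebraic entries, chosen to include the normalization of every nonzero vector in $\{0,\dots,K\}^d$. For each $\nu<K$, the powers $\langle v_i,t\rangle^\nu$ span the homogeneous polynomials of degree $\nu\geq1$. Indeed, a functional annihilating them defines a polynomial in $v$ of degree less than $K$ that vanishes on this grid. Such a polynomial is zero, and its coefficients are nonzero multiples of the functional's values on monomials.

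For $\nu\in\{2,4,\dots,K-2\}$, choose an index set $I_\nu$ for which these powers form a basis. Let $\mathcal P$ be the space spanned by the homogeneous polynomials of these degrees. Let $\pi f\in\mathcal P$ be the corresponding part of the Taylor series of $f$ at $0$.

Suppose $w$ is even, is supported on $[-2\lambda,2\lambda]$, satisfies $|w|\le1$, and equals $\sigma^{\nu-2}$ on $[-\lambda,\lambda]$. A crease differs from its frozen version only when $\sigma$ lies between $0$ and $s$. So for $\|t\|<\lambda$,
$$C_v[w](t)=\int\|t-(\sigma-\operatorname{sgn}\sigma)v\|\,w(\sigma)\,d\sigma+V_{v,\nu}(t),$$
where
$$V_{v,\nu}(t)=\int_0^s\big(\psi(s-\sigma,y)-\psi(\sigma-s,y)\big)\sigma^{\nu-2}\,d\sigma.$$
Both summands are even and analytic near $0$. Each Taylor coefficient of the first is $\mathcal O(\lambda)$, and the second does not depend on $\lambda$. Since $\psi(x,y)-\psi(-x,y)=-2x(1+\mathcal O(x^2+y))$,
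$$V_{v,\nu}(t)=-\frac{2s^\nu}{\nu(\nu-1)}+\mathcal O(\|t\|^{\nu+2}).\tag{4}$$

Define $\theta_\nu(\sigma)=\sigma^{\nu-2}$ for $|\sigma|\le\lambda$, and $\theta_\nu(\sigma)=-\lambda^{\nu-2}/(\nu-1)$ for $\lambda<|\sigma|\le2\lambda$. This function has integral zero. On $[-2\lambda,2\lambda]$ we look for densities
$$w_i=1+\sum_{\nu:\,i\in I_\nu}x_{i\nu}\theta_\nu.$$
The condition $\pi\Phi=0$ is the square linear system
$$\sum_{\nu}\sum_{i\in I_\nu}x_{i\nu}\,\pi C_{v_i}[\theta_\nu]=-\pi\Big(JP+\sum_iC_{v_i}[1]\Big).$$

As $\lambda\to0$, its columns converge to the polynomials $\pi V_{v_i,\nu}$. By (4), these form a basis of $\mathcal P$ that is block triangular by degree. The right side also converges. By (3) and (4), the quadratic part of its limit is
$$-J\|t\|^2+\sum_i\langle v_i,t\rangle^2=0.$$
So for small $\lambda$ the system has a unique solution, all $x_{i\nu}$ stay bounded, and $x_{i2}\to0$. We have $|\theta_2|\le1$, and $|\theta_\nu|\le\lambda^2$ for $\nu\ge4$. Hence $w_i\to1$ uniformly.

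Fix a small enough rational $\lambda$. Then $\Phi$ is even and analytic near $0$, with $\pi\Phi=0$, as required. The entries of this fixed system are integrals of piecewise rational functions with algebraic coefficients, which gives the bound on computation time. ∎

### 4.3 Proof of Theorem 4.2

Choose $\eta\in(0,1/4)$ such that
$$(1+\eta)(1+2\eta)\max\{\alpha+2\beta,1\}<d.\tag{5}$$
This choice does not depend on $k$. Apply Lemma 4.4 to a $k$-CNF formula. We may assume $T\ge1$, since a constant $\Pi$ decides the formula. Note that $N^{\mathcal O(1)}=L^{o(1)}$. Take the flat gadget with $\rho=1/(2\lceil\Gamma\rceil)$ and an even $K\ge3/\eta$. Set
$$h=L^{-\eta},\qquad\tau=L^{-2-3\eta},\qquad\varepsilon=L^{-2-4\eta},\qquad M=\Theta(L^{1+2\eta}),$$
with $4\lambda M$ and $\rho M/(d-1)$ integers.

**Construction.** For each $j\in[T]$, do the following.

1. Take a copy of the flat gadget, rotated so that $v_1=\xi_j/\|\xi_j\|$.
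2. Let $g_j$ be the function of Lemma 4.5(1) with $\omega_j=2\pi\sqrt d\,\|\xi_j\|/h$. Replace $w_1$ by $w_1-\tau a_jg_j''/2$.
3. Replace each density by the creases at its nodes, each with weight $1/M$.

Step 2 changes $w_1$ by at most $\tau L^{2+2\eta+o(1)}=o(1)$. The new density is even, has the same integral, and takes values in $[1/4,2]$, so Lemma 4.5(2) applies.

Let $F^\sharp$ be the sum of the $T$ resulting functions. Obtain $F$ from $F^\sharp$ by freezing every crease with $|\sigma_r|>h$. Then $F\ge F^\sharp$ everywhere, with equality for $\|t\|\le h$.

**Location of the minimum.** Each density has $\mathcal O(hM)$ nodes in $[-h,h]$. The unfrozen creases therefore sum to an $\mathcal O(Th)$-Lipschitz function.

The nodes of an even density are symmetric about $0$. So the frozen creases pair up into even convex functions, each minimized at $0$. The rest of $F$ consists of $TJ$ rotated copies of $P$. By (3) and convexity, $P(t)-P(0)\ge c\min\{\|t\|^2,\|t\|\}$ for a constant $c>0$. Thus
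$$F(t)-F(0)\ge T\big(c\min\{\|t\|^2,\|t\|\}-\mathcal O(h)\|t\|\big).$$
For large $N$, every minimizer of $F$ satisfies $\|t\|\le C_0h$, where $C_0\ge1$ is a constant.

**The gap.** Let $\|t\|\le C_0h$, $x=\sqrt d\,t/h$ and $F_0=T\Phi(0)-\tau a_0$. Lemmas 4.5 and 4.6 give
$$F^\sharp(t)=F_0+\tau\,\Pi(x)\pm L^{o(1)}\big(h^K+\tau h^2+M^{-2}\big)=F_0+\tau\,\Pi(x)\pm o(\tau).$$
If the formula is satisfiable, the point $x\in[0,1]^d$ from Lemma 4.4 has $\|t\|\le h$. Hence $\min F\le F_0+\tau/4+o(\tau)$. Otherwise, evaluating at a minimizer and using $F\ge F^\sharp$ gives $\min F\ge F_0+\tau-o(\tau)$.

Since $\varepsilon F_0=o(\tau)$, the threshold $R=M(F_0+\tau/3)$ separates the two cases for $MF$ by a factor of more than $1+\varepsilon$.

**The instance.** The function $MF$ is a sum of $m=\Theta(TM)=L^{1+2\eta+o(1)}$ unweighted terms. Their shapes are $\{0\}$ and at most $TJd$ pairs $\{v,-v\}$. Lemma 4.3 gives an instance with $n\le2TJd+1=(\log m)^{\mathcal O(1)}$, in which distinct points of $B$ are at least $2$ apart.

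In each gadget, the terms from $JP$ have total weight at least $2J\rho$, and each equals $\rho$ at $t=0$. The other terms have total weight $4\lambda Jd\le2J\rho^2$, and each is at most $1$ at $t=0$. The average term at $0$ is therefore at most $2\rho$. So $R=(1+o(1))MF(0)\le(1+o(1))\,m/\Gamma$, which gives the required separation.

The densities have explicit primitives, so bisection finds each node to within $L^{-3}$ in time $N^{\mathcal O(1)}$. We round the nodes symmetrically, before freezing. Rounding the nodes and the final coordinates to this accuracy costs only $\mathcal O(TL^{-3})=o(\tau)$ in the estimates above.

**Running time.** The reduction takes time $L^{1+2\eta+o(1)}$. The supposed algorithm takes time $L^{(\alpha+2\beta)(1+2\eta)+o(1)}$. By (5), both are $\mathcal O(2^{(1-\delta)N})$ for some $\delta>0$ independent of $k$. This contradicts SETH. ∎

The asymmetric Earth Mover's Distance under translation, $\operatorname{EMDuT}$, is defined like $\operatorname{CDuT}$ but requires distinct points of $A$ to use distinct points of $B$.

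**Corollary 4.7.** Under SETH, for $d\ge2$ and $\alpha,\beta\geq0$ with $\alpha+2\beta<d$, Euclidean $\operatorname{EMDuT}$ with $|A|\le|B|=n$ has no $(1+\varepsilon)$-approximation in time $\mathcal O(n^\alpha\varepsilon^{-\beta})$.

*Proof.* In Lemma 4.3, give every term its own copy of its shape. Then $n\le2m$. The nearest-neighbor map at $t^*$ is injective, so $\operatorname{EMDuT}=\operatorname{CDuT}$. ∎

### 4.4 Other Norms

**Theorem 4.8.** Assume SETH, and let $p\ge1$ be rational or $\infty$. For every $\delta\in(0,1)$ there is a $\gamma>0$ such that, for every sufficiently large fixed $d$, $\operatorname{CDuT}$ in $\ell_p^d$ has no $(1+\varepsilon)$-approximation in time
$$\mathcal O\big((mn)^{\gamma d}\,\varepsilon^{-(1-\delta)d/q}\big).$$

Here we use larger shapes, which list the satisfying values of $k$ blocks of variables. With $L$ values per coordinate, a violation costs about $L^{-q}$. For $1<p<\infty$ the background must again be cancelled, which we do with distances to arcs. The proof is in Appendix B.

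## 5 Discussion

Under SETH, the price of accuracy is governed by the smoothness exponent $q$ of the norm. The $\varepsilon^{-d}$ search of [1] is asymptotically optimal for $\ell_1$ and $\ell_\infty$. For the Euclidean norm, $(d-1)/2$ is the exact exponent among algorithms linear in $m$ and polynomial in $n$.

We do not show that the factor $n^2$ is necessary. The instances of Theorem 4.2 have $m\gg n$, and we have not determined the exact tradeoff for $n\gg m$. For $p\ne2$, our bounds match only as $d\to\infty$.

## A Proof of Lemma 3.2

Parametrize the segment by arc length $s$, and let $f(s)$ be the objective. It is $m$-Lipschitz, so $f\le3U$. Each distance has the form $\sqrt{(s-s_{ab})^2+h_{ab}^2}$. For fixed $a$, the squared distances differ by affine functions of $s$. A lower envelope of lines therefore gives, in time $\mathcal O(n\log n)$, at most $n$ intervals on each of which $a$ has a fixed nearest neighbor. Overlaying them cuts the segment into at most $mn$ pieces, and $f$ is convex on each.

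*Evaluation.* Fix a relative error $\xi$, and consider $\varphi(x)=\sqrt{x^2+h^2}$ with $h\ge0$. For $|x|\ge h/\xi$, replace $\varphi$ by $|x|$. Cover the remaining range by $\mathcal O(\log(1/\xi))$ intervals of the form $|x-x_0|\le\varphi(x_0)/2$.

In the open complex disc of radius $\varphi(x_0)$ around $x_0$, the function $\varphi$ is analytic and bounded by $2\varphi(x_0)$. By Cauchy's estimate, a Taylor polynomial of degree $\mathcal O(\log(1/\xi))$ has relative error at most $\xi$ on the interval.

Sweep all breakpoints in order, maintaining and storing the sum of the current polynomials. For $\xi=\Theta(\varepsilon^2)$, this takes time $\tilde{\mathcal O}(mn)$. We can then evaluate an approximation $\tilde f$, with $|\tilde f-f|\le e:=3\xi U$, in polylogarithmic time.

*Minimization.* Divide each piece into $J=\lceil24/\varepsilon\rceil$ equal steps. Restricting to this grid loses at most $2U/J\le\varepsilon U/12$. Binary search finds a grid point at which $\tilde f$ is no larger than at the adjacent grid points. By convexity, its true value is within $2Je$ of the grid minimum on that piece. Choosing the best piece according to $\tilde f$ loses a further $2e$. For $\xi$ a small constant times $\varepsilon^2$, the total error is at most $\varepsilon U/6$. ∎

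## B Proof of Theorem 4.8

Fix a small $\eta\in(0,1/2)$, let $k\ge3$, and let $d$ be large. Split the variables of a $k$-CNF formula into blocks. We will encode the values of a block by the points of a set $Y$. For a set $S$ of $k$ blocks, let $X_S\subseteq Y^S$ consist of the encodings that satisfy all clauses contained in these blocks. We may assume that every $X_S$ is nonempty. The formula is unsatisfiable exactly when every full encoding violates some $X_S$.

In each case we construct a sum of terms and apply Lemma 4.3. The integer $L$ is the least power of two that accommodates the blocks.

### B.1 The case $p=1$

Use $d$ blocks and $Y=[L]$. For each $S$, take the shapes $X_S\times\{0\}^{S^c}$ and $X_S\times\{L\}^{S^c}$. Their distances from $t$ sum to at least
$$(d-k)L+2\operatorname{dist}(t_S,X_S),$$
with equality on $[0,L]^d$. For a satisfiable formula, the minimum total is $\binom dk(d-k)L$. Otherwise, round $t$ to a nearest point of $Y^d$. This point violates some $X_S$, so $\operatorname{dist}(t_S,X_S)\ge1/2$. The relative gap is $\Omega(1/L)$.

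### B.2 The case $p=\infty$

Let $r=\lceil2/\eta\rceil$. Use $\lfloor d/r\rfloor$ blocks of $r$ coordinates each, with
$$Y=\Big\{x\in\mathbb Z^r:x_1,\dots,x_{r-1}\in[L],\ \textstyle\sum_ix_i=0\Big\}.$$
The case $r=2$ would be the coordinate doubling used in [4]. Let $I$ be the set of coordinates of $S$, and let $H=rL$. Take the two shapes $X_S\pm H\mathbf 1_I$, with zeros outside $I$. A satisfying encoding is at distance at most $H$ from each.

For any $t$, let $\bar t$ be the mean of $t_I$. For $x\in X_S$, put $y=x-t_I+\bar t\,\mathbf 1_I$, which has mean zero. The two distances are at least $H-\bar t+\min_x\max_iy_i$ and $H+\bar t$, respectively. In particular their sum is at least $2H$.

Suppose the formula is unsatisfiable. Subtract from each block of $t$ its own mean, obtaining $t'$, and round each block of $t'$ to $Y$. For a violated $S$, every $x\in X_S$ has $\|x-t'_I\|_\infty\ge1/2$. The vector $x-t_I'$ is $y$ with its block means subtracted. Hence $\|y\|_\infty\ge1/4$, and so $\max_iy_i\ge1/(4d)$. The relative gap is $\Omega(1/L)$.

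### B.3 The case $1<p<\infty$

Call a function $f$ *admissible* if it is the distance to one of the following, specified by algebraic numbers:

- a point $u$ with nonzero coordinates;
- a polynomial arc $z(s)$, $|s|\le s_0$, where $u=z(0)$ has nonzero coordinates, and $\|z(s)\|$ has its unique minimum at $s=0$, with positive second derivative.

Call $u$ the *base point*. By the implicit function theorem, the nearest parameter $s(t)$ and the function $f$ are analytic near $0$. Moreover $f$ and $\|t-u\|$ have the same gradient at $0$.

**Lemma B.1.** Let $G$ be analytic near $0$ with algebraic Taylor coefficients, and fix $K\ge3$. There are finitely many admissible $f_i$ and algebraic weights $w_i\ge0$ such that $G+\sum_iw_if_i$ equals a constant plus $\mathcal O(\|t\|^K)$.

*Proof.* It suffices to show that the Taylor parts of degrees $1,\dots,K-1$ of admissible functions positively span the space of all such polynomials. The weights can then be taken algebraic, since they solve a linear feasibility problem with algebraic coefficients.

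Otherwise, some nonzero linear functional $\Lambda$ is nonnegative on all these Taylor parts. Let $\nu$ be the highest degree in which $\Lambda$ is nonzero. The class of admissible functions is closed under $f\mapsto rf(\cdot/r)$ for rational $r>0$. Letting $r\to0$ shows that $\Lambda(f_\nu)\ge0$ for the degree-$\nu$ part $f_\nu$ of every admissible $f$.

If $\nu=1$, the points $\pm u$ show that $\Lambda$ annihilates the gradients of the norm at all base points. These span, which is a contradiction.

Let $\nu\ge2$, and let $u$ be a base point. The Hessian $H$ of the norm at $u$ is positive semidefinite with kernel $\mathbb Ru$. Given a nonzero algebraic $v\perp u$, choose $e$ with $He=v$ and with $e$ orthogonal to the gradient of the norm at $u$. Consider a short arc
$$z(s)=u+se+cs^\nu u.$$
Its nearest parameter is $s(t)=\langle v,t\rangle/b+\mathcal O(\|t\|^2)$. Here $b=\langle e,He\rangle>0$ if $\nu\ge3$, and $b=\langle e,He\rangle+2c\|u\|$ if $\nu=2$. We allow any rational $c$ with $b>0$.

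If $\nu\ge3$, changing $c$ from $0$ adds $c\|u\|(\langle v,t\rangle/b)^\nu$ to $f_\nu$. Since $c$ is arbitrary, $\Lambda(\langle v,t\rangle^\nu)=0$.

If $\nu=2$, then
$$f_2=\tfrac12\langle t,Ht\rangle-\frac{\langle v,t\rangle^2}{2b}.$$
Letting $b\to0$ gives $\Lambda(\langle v,t\rangle^2)\le0$, and by continuity this holds for all $v\perp u$. The point $u$ gives $\Lambda(\langle t,Ht\rangle)\ge0$. But $\langle t,Ht\rangle$ is a sum of squares of forms orthogonal to $u$, one of which can be taken to be a small multiple of any given $v\perp u$. So again $\Lambda(\langle v,t\rangle^2)=0$.

Every rational $v$ with nonzero coordinates is orthogonal to some base point. Thus $\Lambda$ annihilates $\langle v,t\rangle^\nu$ for a dense set of $v$, and so it vanishes in degree $\nu$. This is a contradiction. ∎

**Constraint shapes.** Put $h=L^{-\eta}$ and $Y=(h/L)[L]$.

For $p\le2$, use $d$ blocks. Let
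$$Z_S=X_S\times\{1\}^{S^c},\qquad u_S=(0_S,\mathbf 1_{S^c}),\qquad G_S(t)=\|t_{S^c}-\mathbf 1\|.$$
Then $\operatorname{dist}(t,Z_S)^p=G_S(t)^p+\operatorname{dist}(t_S,X_S)^p$.

For $p>2$, number the coordinates $0,\dots,d-1$ and use $d-1$ blocks, reading block $i$ from $t_i-t_0$. Let $I=S\cup\{0\}$. Extend each $x\in X_S$ by $x_0=0$, and use a bar for the mean over $I$. The shape $Z_S$ consists of the points with coordinates $1+x_i-\bar x$ for $i\in I$, and $1$ elsewhere. Put $u_S=\mathbf 1$ and
$$G_S(t)^p=|I|(1-\bar t)^p+\|t_{I^c}-\mathbf 1\|^p.$$
The numbers $y_i=(x_i-\bar x)-(t_i-\bar t)$, for $i\in I$, sum to zero. They satisfy $y_i-y_0=x_i-(t_i-t_0)$. The $p$-th power is smooth and strongly convex near $1$. So for small $t$ and $h$,
$$\operatorname{dist}(t,Z_S)^p=G_S(t)^p+\Theta\big(\min_{x\in X_S}\|y\|_2^2\big).$$

In both cases $Z_S$ lies within $\mathcal O(h)$ of $u_S$. The function $G_S$ is analytic near $0$ and has the same gradient there as $\|t-u_S\|$. For small $t$ we have $\operatorname{dist}(t,Z_S)\ge G_S(t)$, and:

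- a satisfying assignment gives a $t$ of norm $\mathcal O(h)$ with equality for all $S$;
- if the formula is unsatisfiable, rounding the block values to $Y$ shows that some $S$ has excess $\Omega((h/L)^q)$.

**Cancellation.** Fix two nonparallel base points $u,u'$. Apply Lemma B.1, with $K\ge6/\eta$, to
$$G=\sum_SG_S+\|t-u\|+\|t-u'\|,$$
and call the resulting constant $F_0$. Replace each arc by its points with $|s|\le C_1h$ and $s\in L^{-3}\mathbb Z$, for a large constant $C_1$. The distance $\tilde f_i$ to this finite set is at least $f_i$. At the point given by a satisfying assignment, it is at most $f_i+\mathcal O(L^{-3})$. Define
$$F=\sum_S\operatorname{dist}(t,Z_S)+\|t-u\|+\|t-u'\|+\sum_iw_i\tilde f_i.$$

Replacing every shape by its base point (by $u_S$ for $Z_S$) changes $F$ by $\mathcal O(h)$ and produces a fixed convex function. Its gradient at $0$ vanishes, by the cancellation. The terms for $u$ and $u'$ together have a positive definite Hessian at $0$, so this function grows at least as $\Omega(\min\{\|t\|^2,\|t\|\})$. Hence every minimizer of $F$ has norm $\mathcal O(\sqrt h)$. In that region the Taylor remainder is $\mathcal O(h^{K/2})=\mathcal O(L^{-3})$.

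Therefore $\min F\le F_0+\mathcal O(L^{-3})$ for a satisfiable formula, and $\min F\ge F_0+\Omega(L^{-q(1+\eta)})$ otherwise. Round the weights to multiples of $L^{-3}$ and realize them by repeating terms. This preserves the gap, with $m=\mathcal O(L^3)$ and $n=\mathcal O(L^k)$.

### B.4 Running time

In all three cases, for large $d$,
$$L^{(1-\eta)d}=\mathcal O(2^N),\qquad\varepsilon=\Omega(L^{-q(1+\eta)}),\qquad mn=\mathcal O(L^c),$$
where $c$ depends only on $k$ and $\eta$. The reduction takes time $L^cN^{\mathcal O(1)}$.

Choose $\eta$ so that $(1+\eta)(1-\delta)/(1-\eta)\le1-\delta/2$. Next choose $k$ from SETH for the saving $\delta/4$. Finally choose $\gamma$ with $c\gamma/(1-\eta)\le\delta/4$. For large $d$, the supposed algorithm would solve $k$-SAT in time $\mathcal O(2^{(1-\delta/4)N})$, a contradiction. ∎
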